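# A Quantitative Hierarchy of Constrained Data Release Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data release mechanism may observe the sensitive data, the useful data, or both. Wang, Basciftci, and Ishwar proved that the three resulting privacy-utility regions are nested. They also proved that the useful data alone (output perturbation) matches the full data for all distortion measures exactly when common information equals mutual information. We determine, up to universal constants, how much is lost when this equality fails. Let $\Delta$ be the total variation distance from the data model to the models that satisfy the equality. For every privacy measure obeying the linkage inequality, the loss of output perturbation, measured in total variation, lies between $\Delta/224$ and $6\Delta$, whatever the alphabet sizes. The lower bound holds for one explicit expected distortion, at perfect privacy. We also characterize all observation models that output perturbation dominates, and we strengthen both inequalities of the hierarchy by explicit factors that cannot be improved. For symmetric pairs, we compute the loss exactly.

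## I. Introduction

A privacy-preserving release should describe useful data $Y$ accurately while saying little about correlated sensitive data $X$. How well this can be done depends on what the mechanism observes. A *full data* mechanism sees $(X,Y)$, an *output perturbation* mechanism sees only $Y$, and an *inference* mechanism sees only $X$. Output perturbation is attractive because the sensitive data never has to be collected. This paper asks how much that convenience costs.

We use the single-letter formulation of [2], [3], as generalized by Wang, Basciftci, and Ishwar [1]. For privacy measures satisfying their linkage inequality, they proved that the least leakages at distortion $\delta$ obey
$$\pi_{\rm FD}(\delta)\le \pi_{\rm OP}(\delta)\le \pi_{\rm INF}(\delta) \tag{1}$$
[1, Thm. 1]. They also showed that the first inequality is an equality for all distortion measures if and only if the Gács–Körner common information $C(X;Y)$ [4] equals $I(X;Y)$ [1, Thms. 2 and 3]. Their converse uses a distortion measure that accepts a single joint distribution, and it does not estimate the gap.

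Later comparisons mostly take mutual information as the utility. Rassouli and Gündüz studied perfect privacy with and without access to $X$ [5], [6]. Zamani, Oechtering, and Skoglund bounded both tradeoffs and determined their common value when $C(X;Y)=I(X;Y)$ [7]. Coban, Shkel, and Telatar characterized when output perturbation can disclose $H(Y|X)$ at zero leakage [8]. To our knowledge, no earlier result determines the order of the loss for a general data model, or shows that near-optimality of output perturbation forces an approximate common-information structure.

We make three contributions. The main one is a stability theorem that contains Theorems 2 and 3 of [1]: the loss of output perturbation equals, up to universal constants, the distance to the set $\{C=I\}$. Second, we extend Theorem 1 of [1] from inference to an arbitrary observation, with an exact converse. Third, we improve both inequalities in (1) by sharp factors. For strictly positive models and measures such as mutual information, this makes the hierarchy strict for every expected distortion, at every nontrivial level.

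Sec. II states the problem, and Sec. III defines our measure of loss. Sec. IV presents the results, and Sec. V works out examples. The proofs are in the appendices.

## II. Privacy-Utility Tradeoff Problem

All alphabets are finite, and symbols of probability zero are removed from $\mathcal X$, $\mathcal Y$, and $\mathcal W$. Logarithms are natural, and $\|P-Q\|:=\frac12\sum|P-Q|$ is the total variation distance.

A data model $P_{X,Y}$ and an observation channel $P_{W|X,Y}$ are given. A mechanism is a channel $P_{Z|W}$, so that $(X,Y)\to W\to Z$.

**Privacy:** Leakage is a functional $J(X;Z)=J(P_{X,Z})\in[0,\infty]$. As in [1], we always assume that $J$ is invariant under relabeling and vanishes exactly on product distributions.

**Utility:** A distortion measure consists of a release alphabet $\mathcal Z$ and a functional $D(P_{Y,Z})\ge0$. It is an *expected distortion* if $D=E[d(Y,Z)]$ for some $d:\mathcal Y\times\mathcal Z\to[0,\infty)$.

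**Privacy-utility tradeoff:** A pair $(\epsilon,\delta)$ is *achievable* from $W$ if some mechanism has $J(X;Z)\le\epsilon$ and $D(P_{Y,Z})\le\delta$. The infimum of the leakage at distortion at most $\delta$ is denoted by $\pi_{\rm FD}(\delta)$, $\pi_{\rm OP}(\delta)$, and $\pi_{\rm INF}(\delta)$ for $W=(X,Y)$, $W=Y$, and $W=X$, respectively.

Write $\mu_y:=P_{X|Y=y}$ and $\nu_x:=P_{Y|X=x}$, and set
$$r(x,y):=\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)},\qquad \kappa(x,x'):=\sum_yP_Y(y)\,r(x,y)\,r(x',y).$$
Throughout, $X'$ is drawn from $\mu_Y$, conditionally independently of $(X,W,Z)$ given $Y$. Thus $P_{X,X'}(x,x')=\kappa(x,x')P_X(x)P_X(x')$.

Following [1], we associate with any release $Z$ the output perturbation mechanism $P_{Z'|Y}:=P_{Z|Y}$. It has the same distortion as $Z$, and
$$P_{X,Z'}=P_{X',Z}. \tag{2}$$

## III. Privacy Measures and Slack

**Definition 1.** A measure $J$ satisfies the *linkage inequality* if $J(A;C)\le J(B;C)$ for all Markov chains $A\to B\to C$. It satisfies the *post-processing inequality* if $J(A;C)\le J(A;B)$ for all such chains. It is *convex* if it is convex in $P_{Z|X}$ for each fixed $P_X$.

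Mutual information has all three properties. So does the total variation leakage [9],
$$T(X;Z):=\|P_{X,Z}-P_XP_Z\|.$$

These properties are preserved when $J$ is multiplied by a positive constant. A statement covering all measures therefore cannot be a numerical bound on $\pi_{\rm OP}-\pi_{\rm FD}$. We instead ask how far the law of $(X,Z)$ is from one that meets the privacy requirement. This idea is borrowed from Le Cam's deficiency [10] and from smooth entropies [11].

**Definition 2. (Slack)** Output perturbation achieves $(\epsilon,\delta)$ *with slack $s$* if there are a mechanism $P_{Z|Y}$ and a distribution $Q_{X,Z}$, with the same marginals as $P_{X,Z}$, such that
$$D(P_{Y,Z})\le\delta,\qquad J(Q_{X,Z})\le\epsilon,\qquad \|P_{X,Z}-Q_{X,Z}\|\le s.$$
Let $s_J(W)$ be the infimum of those $s$ such that, for every distortion measure, output perturbation achieves with slack $s$ every pair achievable from $W$. For $W=(X,Y)$ we write $s_J({\rm FD})$.

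Slack zero is ordinary achievability. With slack $s$, the success probability of any attack on $X$ is within $s$ of its value under a law whose leakage is at most $\epsilon$. The distortion constraint is never relaxed.

## IV. Quantitative Hierarchy of Privacy-Utility Tradeoffs

We first compare output perturbation with an arbitrary observation. For a channel $K$ on $\mathcal X$ that preserves $P_X$, let $\tilde X$ be drawn from $K(\cdot|X)$ using fresh randomness. Define
$$\Lambda(W):=\min_K\|P_{X',W}-P_{\tilde X,W}\|.$$
This is the value of a linear program.

**Theorem 1. (Output Perturbation against an Arbitrary Observation)** *Let $J$ satisfy the linkage inequality. For every distortion measure, output perturbation achieves with slack $\Lambda(W)$ every pair achievable from $W$. Moreover, for each $P_{X,Y,W}$, some such $J$ has $s_J(W)=\Lambda(W)$.*

*In particular, the output perturbation region contains the region of $W$, for all such privacy measures and all distortion measures, if and only if $\Lambda(W)=0$.*

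Appendix A gives the proof. Taking $K=P_{X'|X}$ shows that $\Lambda(X)=0$, which recovers [1, Thm. 1].

The extremal measure in Theorem 1 is built for the purpose. For full data, our main theorem gives a converse that holds for *every* measure. Define
$$\Delta:=\inf\big\{\|P_{X,Y}-Q\|:\ Q\text{ is a distribution on }\mathcal X\times\mathcal Y\text{ under which }C(X;Y)=I(X;Y)\big\}.$$
The converse uses the *list distortion*, in which the release is a subset $z\subseteq\mathcal X$ and
$$d_{\rm L}(y,z):=1-\mu_y(z)+P_X(z).$$
This is the sum of the two error probabilities when $z$ is used to test $\mu_y$ against $P_X$.

**Theorem 2. (Stability of the Optimality of Output Perturbation)** *For every data model and every privacy measure $J$ satisfying the linkage inequality,*
$$\frac{\Delta}{224}\ \le\ s_J({\rm FD})\ \le\ 6\Delta .$$
*More precisely:*

*(a) For every distortion measure, output perturbation achieves with slack $6\Delta$ every pair achievable from full data.*

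*(b) Some full data mechanism has $Z$ independent of $X$ and $E[d_{\rm L}(Y,Z)]\le1-\Delta/224$. Every output perturbation mechanism meeting this distortion bound has $T(X;Z)\ge\Delta/224$.*

The proof occupies Appendices B and C.

The set $\{C=I\}$ is closed, so $\Delta=0$ exactly when $C(X;Y)=I(X;Y)$. In that case, part (a) is [1, Thm. 2]. Otherwise, part (b) gives the strict inclusion of regions in [1, Thm. 3], now for an expected distortion and with a gap of the optimal order.

For specific measures we can bound the difference of leakages itself. Let $G_J$ be the supremum of $\pi_{\rm OP}(\delta)-\pi_{\rm FD}(\delta)$ over all distortion measures and all feasible $\delta$.

**Corollary 1. (Leakage Gap)** *For total variation leakage and for mutual information, respectively,*
$$\frac{\Delta}{224}\le G_T\le6\Delta,\qquad\quad 2\Big(\frac{\Delta}{224}\Big)^2\le G_I\le\min\Big\{I(X;Y)-I(X;X'),\ \tfrac13H(Y)\Big\}.$$
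*In particular, $G_I\le I(X;Y)-C(X;Y)$.*

Appendix D gives the proof.

The preceding lower bounds concern the worst distortion measure. The next theorem separates the three scenarios for each expected distortion individually. Put
$$\beta:=\min_{x,x'}\kappa(x,x'),\qquad \gamma:=\min_x\frac{\min_y\mu_y(x)}{\max_y\mu_y(x)}.$$
Both lie in $[0,1]$, and both are positive when $P_{X,Y}$ is strictly positive. For an expected distortion, let $\delta_0:=E[\min_zd(Y,z)]$.

**Theorem 3. (Strict Hierarchy)**

*(a) If $J$ is convex and satisfies the linkage inequality, then for every distortion measure,*
$$\pi_{\rm OP}(\delta)\le(1-\beta)\,\pi_{\rm INF}(\delta)\quad\text{whenever }\pi_{\rm INF}(\delta)<\infty.$$

*(b) If $J$ satisfies the post-processing inequality, then for every expected distortion and every $\delta\ge\delta_0$,*
$$\pi_{\rm FD}\big(\delta-\gamma(\delta-\delta_0)\big)\le\pi_{\rm OP}(\delta).$$

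*(c) For each value of $\beta$ in $(0,1)$, there is an instance of (a) in which $\beta$ cannot be replaced by a larger number. The same holds for $\gamma$ in (b).*

*(d) If $P_{X,Y}$ is strictly positive and $J$ has all three properties of Definition 1, then for every expected distortion,*
$$\pi_{\rm FD}(\delta)<\pi_{\rm OP}(\delta)<\pi_{\rm INF}(\delta)\quad\text{whenever }\delta>\delta_0\text{ and }0<\pi_{\rm OP}(\delta)<\infty.$$

Appendix E gives the proof. Part (b) does not use linkage. It therefore also covers differential privacy and maximal information leakage, for which linkage fails [1, Props. 1 and 2].

## V. Analytical Examples

In the symmetric pair $SP(m,p)$ of [1], $X$ is uniform on $m$ symbols. The variable $Y$ equals $X$ with probability $1-p$ and is otherwise uniform on the remaining symbols. We take $p\le1-1/m$ and set $\lambda:=1-\frac{pm}{m-1}$. Equivalently, $Y$ copies $X$ with probability $\lambda$ and is otherwise an independent uniform symbol. For this model the slack does not depend on the privacy measure at all.

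**Theorem 4. (Exact Slack for the Symmetric Pair)** *For $SP(m,p)$ and every $J$ satisfying the linkage inequality,*
$$s_J({\rm FD})=G_T=p\Big(1-\frac{pm}{m-1}\Big).$$

**Remark 1.** For $m=2$, Theorems 2 and 4 give $\Delta\ge p\lambda/6$, while $G_I\le I(X;Y)\le\lambda^2$. Letting $\lambda\to0$ shows that the square in Corollary 1 cannot be replaced by a smaller power.

The converse in [1] uses a binary release. The next example shows that no release alphabet of bounded size can prove Theorem 2.

**Proposition 1. (Large Release Alphabets Are Necessary)** *Let $(X,Y)$ be a uniformly random incident point-line pair in a projective plane of order $q$. Then $\Delta\ge2/27$. Nevertheless, for every distortion measure with $|\mathcal Z|=k$, output perturbation achieves with slack $\frac12\sqrt{k/q}$ every pair achievable from full data.*

Both results are proved in Appendix F.

## VI. Conclusion

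The criterion $C(X;Y)=I(X;Y)$ of [1] is stable in both directions. Output perturbation is nearly optimal for all tasks exactly when the data model is close to one satisfying the criterion. The relation is linear, and it depends on neither the alphabet sizes nor the privacy measure. We also identified the observations that output perturbation dominates and sharpened both steps of the hierarchy.

We have not optimized the constants $224$ and $6$. We do not know whether the coefficient $1/3$ in Corollary 1 is best possible.

## Appendix A: Proof of Theorem 1

Let $P_{Z|W}$ achieve $(\epsilon,\delta)$, and let $K$ attain $\Lambda(W)$. We use the mechanism $Z'$ of (2) and the comparison law $Q:=P_{\tilde X,Z}$, which has marginals $P_X$ and $P_Z$. Since $\tilde X\to X\to Z$, linkage gives $J(Q)\le J(X;Z)\le\epsilon$. Applying the channel $P_{Z|W}$ cannot increase total variation, so
$$\|P_{X,Z'}-Q\|=\|P_{X',Z}-P_{\tilde X,Z}\|\le\|P_{X',W}-P_{\tilde X,W}\|=\Lambda(W).$$

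For the converse, let $Z:=(W,B)$, where $B$ is a random bit generated from $W$. Choose its biases so that the numbers $P_Z(z)$ are positive and distinct. Let $\mathcal F$ be the class of laws that equal, up to relabeling, $P_{A,Z}$ for some $A$ with $A\to X\to Z$.

Define $J$ to be $0$ on product laws, $1$ on the other members of $\mathcal F$, and $2$ elsewhere. The class of product laws and the class $\mathcal F$ are each closed under applying a channel to the first variable. Hence $J$ satisfies linkage. As in [1], we use a distortion measure that singles out one law: $D=0$ at this $P_{Y,Z}$ and $D=1$ elsewhere.

The pair $(1,0)$ is achievable from $W$. The only output perturbation mechanism with distortion $0$ produces the law $P_{X',Z}$. Suppose that $Q$ has marginals $P_X$ and $P_Z$ and that $J(Q)\le1$. Then $Q\in\mathcal F$, since $P_XP_Z$ also belongs to $\mathcal F$. The relabeling must fix every $z$, because the numbers $P_Z(z)$ are distinct. Thus $Q=P_{\tilde X,Z}$ for some $K$ preserving $P_X$. Summing out $B$ gives $\|P_{X',Z}-Q\|\ge\Lambda(W)$. ∎

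## Appendix B: Approximate Common Information

If $U$ is a function of $X$ and also a function of $Y$, then $I(X;Y)=H(U)+I(X;Y|U)$. The common information is the largest entropy of such a $U$. Hence $C=I$ if and only if there are maps $f$ and $u$ such that $f(X)=u(Y)$ almost surely and $X,Y$ are independent given this value. Up to relabeling there are finitely many pairs $(f,u)$, and each defines a closed set of distributions. So $\{C=I\}$ is closed.

We compare $\Delta$ with two explicit quantities. With $t(x,x'):=\|\nu_x-\nu_{x'}\|$, define
$$\tau:=E\big\|\mu_Y-P_{X'|X}(\cdot|X)\big\|,\qquad \theta:=E\Big[\frac{2t(X,X')}{1+t(X,X')}\Big].$$

**Lemma 1.** $\tau\le6\Delta$.

*Proof.* Let $Q$ satisfy $C=I$, with maps $f$ and $u$ as above. Then $Q(x,y)=Q_Y(y)k_{u(y)}(x)$ for some distributions $k_j$ on $\mathcal X$. Put $\varepsilon:=\|P_{X,Y}-Q\|$. Under $P_{X,Y}$ we have $\Pr(f(X)\ne u(Y))\le\varepsilon$ and
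$$E\|\mu_Y-k_{u(Y)}\|\le\|P_{X,Y}-Q\|+\|Q_Y-P_Y\|\le2\varepsilon.$$
Therefore $E\|\mu_Y-k_{f(X)}\|\le3\varepsilon$. Since $P_{X'|X}(\cdot|X)=E[\mu_Y|X]$, Jensen's inequality gives $E\|P_{X'|X}(\cdot|X)-k_{f(X)}\|\le3\varepsilon$. Add these two bounds and take the infimum over $Q$. ∎

For the other direction we use the correlated sampler of [12]–[14]. Let $(Y_i,V_i)_{i\ge1}$ be i.i.d., where $Y_i\sim P_Y$ and $V_i$ is independent of $Y_i$ and uniform on $[0,\max r]$. Say that $x$ *accepts* $i$ if $V_i<r(x,Y_i)$. Let $i(x)$ be the first index that $x$ accepts, and set $f(x):=Y_{i(x)}$.

**Lemma 2.** *For all $x,x',y$, we have $f(x)\sim\nu_x$ and*
$$\omega_{x,x'}(y):=\Pr\big(i(x)=i(x'),\ f(x)=y\big)=\frac{P_Y(y)\min\{r(x,y),r(x',y)\}}{1+t(x,x')}.$$
*Consequently, $\Pr(i(x)\ne i(x'))=2t(x,x')/(1+t(x,x'))$.*

*Proof.* A given index has $Y_i=y$ and is accepted by $x$ with probability $\nu_x(y)/\max r$. This proves the first claim. Next, $i(x)=i(x')$ exactly when the first index accepted by at least one of $x,x'$ is accepted by both. Hence
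$$\omega_{x,x'}(y)=\frac{\min\{\nu_x(y),\nu_{x'}(y)\}}{\sum_{y'}\max\{\nu_x(y'),\nu_{x'}(y')\}}.$$
The maxima sum to $1+t(x,x')$, and the minima sum to $1-t(x,x')$. ∎

The next lemma is an approximate form of the classical double Markovity lemma [15]. Its proof is a randomized rounding in the manner of [13].

**Lemma 3.** $\Delta\le2\theta$.

*Proof.* For each $y$, draw $\xi(y)\sim\mu_y$. Take these draws, the sampler, and $(X,Y)$ to be independent. Put $u(y):=f(\xi(y))$ and $\bar\nu_y:=\sum_x\mu_y(x)\nu_x$.

Since $(X,\xi(Y))$ has the law of $(X,X')$, Lemma 2 gives $\Pr(f(X)\ne u(Y))\le\theta$. Since $(X,f(X))$ has the law of $(X,Y)$, Jensen's inequality gives
$$E\|\nu_X-\bar\nu_{f(X)}\|=E\|\nu_X-\bar\nu_Y\|\le E[t(X,X')]\le\theta.$$
We can therefore fix a realization of $(f,u)$ for which $\sum_xP_X(x)e(x)\le2\theta$, where
$$e(x):=\nu_x\{y:u(y)\ne f(x)\}+\|\nu_x-\bar\nu_{f(x)}\|.$$

For each $j$ in the range of $u$, choose a distribution $k_j$ supported on $u^{-1}(j)$ with $k_j\ge\bar\nu_j$ on that set. If $f(x)$ lies in the range of $u$, then
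$$\|\nu_x-k_{f(x)}\|=\sum_y\big(\nu_x(y)-k_{f(x)}(y)\big)^+\le e(x).$$
If it does not, then $e(x)\ge1$. In that case we change $f(x)$ to any element of the range, and the same bound holds with the original value of $e(x)$.

Under $Q(x,y):=P_X(x)k_{f(x)}(y)$, we have $f(X)=u(Y)$, and $X,Y$ are independent given this value. Finally, $\|P_{X,Y}-Q\|\le\sum_xP_X(x)e(x)\le2\theta$. ∎

## Appendix C: Proof of Theorem 2

For $W=(X,Y)$, the definition of $\Lambda$ reads
$$\Lambda(X,Y)=\min_KE\|\mu_Y-K(\cdot|X)\|. \tag{3}$$
Taking $K=P_{X'|X}$ gives $\Lambda(X,Y)\le\tau\le6\Delta$. Part (a) now follows from Theorem 1.

For part (b), define the *score* of a release $Z\subseteq\mathcal X$ as $S:=1-E[d_{\rm L}(Y,Z)]$. Let $\mathcal E:=\{(x,z):x\in z\}$. If $X\to Y\to Z$, then
$$S=P_{X,Z}(\mathcal E)-(P_XP_Z)(\mathcal E)\le T(X;Z). \tag{4}$$
This proves the second assertion of (b).

Moreover, $P_XP_Z$ is the only law with the marginals of $P_{X,Z}$ and zero leakage. So (4) shows that, for every $J$,
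$$s_J({\rm FD})\ge S\quad\text{for each full data release that is independent of }X\text{ and has score }S. \tag{5}$$
It remains to construct such a release with $S\ge\Delta/224$. We build two and show that at least one succeeds.

For a pair $(x,x')$, abbreviate $a(y):=r(x,y)$, $b(y):=r(x',y)$, $\omega:=\omega_{x,x'}$, $\kappa:=\kappa(x,x')$, and $t:=t(x,x')$. Define
$$F(x,x'):=\sum_y\omega(y)\Big(\frac{a(y)+b(y)}2-\kappa\Big),$$
$$N(x,x'):=\frac12\sum_{y,y'}\omega(y)\omega(y')\Big(|a(y)-a(y')|+|b(y)-b(y')|\Big).$$

**Lemma 4.** *There are two full data releases, each independent of $X$, with scores*
$$S_1=\frac14\sum_{x,x'}P_X(x)P_X(x')F(x,x'),\qquad S_2=\frac14\sum_{x,x'}P_X(x)P_X(x')N(x,x').$$

*Proof.* We construct the joint law of $(X,Y,Z)$ from randomness independent of $X$, as in the functional representation approach to privacy [7], [16].

Take two independent samplers $(i,f)$ and $(\tilde i,\tilde f)$. Let $\ell(x)$ be a label and $\psi(x)\in\{\pm1\}$ a sign, both determined by the samplers and specified below. Attach an independent uniform sign to each possible label, and let $\sigma(x)$ be the sign attached to $\ell(x)$. Draw $X\sim P_X$ independently of all this, and set
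$$Y:=\begin{cases}f(X),&\sigma(X)=1,\\ \tilde f(X),&\sigma(X)=-1,\end{cases}\qquad Z:=\{x':\sigma(x')\psi(x')=1\}.$$
For each $x$, the sign $\sigma(x)$ is uniform and independent of the samplers. Hence $(X,Y)\sim P_{X,Y}$ by Lemma 2. The conditional law $P_{Z|X,Y}$ is thus a full data mechanism, and $Z$ is independent of $X$.

Because $\sum_{x'}P_X(x')(r(x',y)-1)=0$ for every $y$,
$$1-d_{\rm L}(Y,Z)=\frac12\sum_{x'}P_X(x')\big(r(x',Y)-1\big)\sigma(x')\psi(x').$$
On the event $X=x$,
$$r(x',Y)=\frac{r(x',f(x))+r(x',\tilde f(x))}2+\sigma(x)\,\frac{r(x',f(x))-r(x',\tilde f(x))}2.$$
Given the samplers, $\sigma(x')$ has mean $0$, and $\sigma(x)\sigma(x')$ has mean $1\{\ell(x)=\ell(x')\}$. Therefore
$$S=\frac14\sum_{x,x'}P_X(x)P_X(x')\,E\Big[1\{\ell(x)=\ell(x')\}\,\psi(x')\big(b(f(x))-b(\tilde f(x))\big)\Big]. \tag{6}$$

*First release.* Take $\ell:=i$ and $\psi:=1$. The variable $\tilde f(x)$ is independent of $(i,f)$, and $E[b(\tilde f(x))]=\kappa$. So the expectation in (6) equals $\sum_y\omega(y)(b(y)-\kappa)$.

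*Second release.* Take $\ell:=(i,\tilde i)$. Let $\psi(x')=1$ if $r(x',f(x'))\ge r(x',\tilde f(x'))$, and let $\psi(x')=-1$ otherwise. When $\ell(x)=\ell(x')$, we have $f(x)=f(x')$ and $\tilde f(x)=\tilde f(x')$. So the expectation in (6) equals $\sum_{y,y'}\omega(y)\omega(y')|b(y)-b(y')|$.

Exchanging $x$ and $x'$ exchanges $a$ and $b$, and leaves $\omega$ and $\kappa$ unchanged. Symmetrizing the two sums gives the stated formulas. ∎

The quantity $F$ can be negative, and $N$ can vanish while $\kappa t>0$. The key step is that a fixed combination of the two is always large.

**Lemma 5.** *For every pair $(x,x')$,*
$$F+\frac52N\ \ge\ \frac{\kappa t}{4(1+t)}.$$

*Proof.* Write $\langle\cdot\rangle$ for expectation under $P_Y$, and let $g:=\min\{a,b\}$. Then
$$\langle a\rangle=\langle b\rangle=1,\qquad\langle g\rangle=1-t,\qquad\langle ab\rangle=\kappa,\qquad\omega=\frac{P_Y\,g}{1+t}.$$
If $t=1$, then $\omega=0$ and $\kappa=0$, and the claim is trivial. Otherwise, define
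$$M:=\frac{1-t}{1+t},\qquad\bar a:=\frac{\langle ga\rangle}{1-t},\qquad\bar b:=\frac{\langle gb\rangle}{1-t},\qquad h:=\frac{\bar a+\bar b}2,$$
$$e:=\langle g|a-\bar a|\rangle+\langle g|b-\bar b|\rangle.$$
Here $M$ is the total mass of $\omega$, and $\bar a,\bar b$ are the means of $a,b$ under $\omega/M$. By symmetry we may assume $\bar a\le\bar b$. The definition of $F$, and Jensen's inequality in the variable $y'$, give
$$F=M(h-\kappa),\qquad N\ge\frac{Me}{2(1+t)}. \tag{7}$$

**Case 1:** $t\ge2/3$.

The pointwise bound $ab\le g(a+b)$ gives $\kappa\le2(1-t)h$. Hence
$$F=\frac{(1-t)h-(1-t)\kappa}{1+t}\ge\frac{\kappa\,(t-\frac12)}{1+t}\ge\frac{\kappa t}{4(1+t)}.$$
Since $N\ge0$, the claim follows.

**Case 2:** $t<2/3$.

Put $\eta:=(a-\bar a)^++(b-\bar b)^+$. We first show that, pointwise,
$$2ab\le h(g+b)+2g\eta. \tag{8}$$
If $b\le a$, then $g=b$. Since $h\ge\bar a$, we get $2ab-h(g+b)=2g(a-h)\le2g\eta$.

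If $a<b$, then $g=a$. The number $v:=4ab/(a+b)$ satisfies $0\le v\le\min\{a+b,4a\}$, so
$$2ab-h(a+b)\le2ab-hv=v\Big(\frac{a+b}2-h\Big)\le\frac{v\eta}2\le2g\eta.$$
This proves (8).

Since $\langle g(a-\bar a)\rangle=\langle g(b-\bar b)\rangle=0$, we have $2\langle g\eta\rangle=e$. Averaging (8) thus yields $2\kappa\le(2-t)h+e$, that is,
$$\kappa t\le(2-t)(h-\kappa)+e.$$
Multiplying by $M/(2-t)$ and using (7), we obtain
$$\frac{1-t}{2-t}\cdot\frac{\kappa t}{1+t}\ \le\ F+\frac{2(1+t)}{2-t}\,N.$$
For $t<2/3$, we have $\frac{1-t}{2-t}\ge\frac14$ and $\frac{2(1+t)}{2-t}\le\frac52$. The claim follows. ∎

To finish the proof of Theorem 2, average Lemma 5 under $P_X(x)P_X(x')$, and recall that $\kappa$ is the density of $(X,X')$ with respect to this law. Lemmas 4 and 3 give
$$4S_1+10S_2\ \ge\ \frac14E\Big[\frac{t(X,X')}{1+t(X,X')}\Big]=\frac\theta8\ \ge\ \frac\Delta{16}.$$
Hence $\max\{S_1,S_2\}\ge\Delta/224$. This proves (b), and (5) gives $s_J({\rm FD})\ge\Delta/224$. ∎

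## Appendix D: Proof of Corollary 1

The lower bounds follow from Theorem 2(b) and Pinsker's inequality $I(X;Z)\ge2T(X;Z)^2$. If $Q$ has the same marginals as $P_{X,Z}$, then $T(X;Z)\le T(Q)+\|P_{X,Z}-Q\|$. Therefore $G_T\le s_T({\rm FD})\le6\Delta$.

For mutual information, fix a full data release $Z$ and put $L:=I(X';Z)$. By (2), $L$ is the leakage of an output perturbation mechanism with the same distortion.

We use conditionally independent copies, as in [17]. Let $(X_j,Z_j)$, $j=1,2,3$, be conditionally i.i.d. given $Y$, with law $P_{X,Z|Y}$. Then $I(X_j;Z_k)=L$ for $j\ne k$. For any three random variables,
$$I(A;B)+I(A;C)\le I(A;B,C)+I(B;C),$$
since the difference of the two sides is $I(B;C|A)$. Apply this with $(A,B,C)$ equal to $(X_2,X_1,Z_1)$, $(Z_3,X_1,X_2)$, and $(Y,X_1,Z_1)$. Data processing then gives, respectively,
$$\begin{aligned}
I(X;X')+L&\le I(X;Y)+I(X;Z),\\
2L&\le I(Y;Z)+I(X;X'),\\
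I(X;Y)+I(Y;Z)&\le H(Y)+I(X;Z).
\end{aligned}$$
The first line shows that $G_I\le I(X;Y)-I(X;X')$. The sum of the three lines is $3L\le H(Y)+2I(X;Z)$, which shows that $G_I\le H(Y)/3$.

Finally, the common part of $(X,Y)$ is a function of $X$ and also of $X'$. Hence $I(X;X')\ge C(X;Y)$. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** We use a Doeblin decomposition, a standard source of strong data processing inequalities [18]. Since $P_{X'|X}(x'|x)=\kappa(x,x')P_X(x')\ge\beta P_X(x')$, we can write
$$P_{X'|X}(x'|x)=\beta P_X(x')+(1-\beta)K(x'|x)$$
for a channel $K$ that preserves $P_X$. For an inference mechanism, $X'\to X\to Z$ is a Markov chain. So (2) gives
$$P_{X,Z'}=\beta P_XP_Z+(1-\beta)P_{\tilde X,Z}.$$
Convexity and linkage yield $J(X;Z')\le(1-\beta)J(\tilde X;Z)\le(1-\beta)J(X;Z)$.

**Part (b).** The construction is a conditional version of the first step of [6, Algorithm 1], which reveals $Y$ with some probability at no cost in privacy.

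Let $Z$ come from an output perturbation mechanism, and let $z^*(y)$ minimize $d(y,\cdot)$. The full data mechanism first draws $Z$. With probability $\gamma P_{X|Z}(X|Z)/\mu_Y(X)$, it then replaces $Z$ by $z^*(Y)$. This number is at most $1$, because $P_{X|Z}(x|z)$ is an average over $y'$ of the values $\mu_{y'}(x)$.

Let $R$ be the event of replacement, and let $\hat Z$ be the final output. Then
$$\Pr(X=x,Y=y,Z=z,R)=\gamma P_{Y,Z}(y,z)P_{X|Z}(x|z)=\gamma P_{X,Z}(x,z)P_{Y|Z}(y|z).$$
Summing the middle expression over $x$ shows that $R$ has probability $\gamma$ and is independent of $(Y,Z)$. Therefore
$$E[d(Y,\hat Z)]=(1-\gamma)E[d(Y,Z)]+\gamma\delta_0.$$
The last expression shows that $P_{X,\hat Z}$ is obtained from $P_{X,Z}$ by applying to $Z$ the channel
$$(1-\gamma)\,1\{\hat z=z\}+\gamma\Pr\big(z^*(Y)=\hat z\mid Z=z\big).$$
The post-processing inequality gives $J(X;\hat Z)\le J(X;Z)$.

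**Part (c).** Both examples use the distortion $\Pr(Y\ne Z)$ with $\mathcal Z=\mathcal Y$, so $\delta_0=0$.

For $\beta$, take $SP(m,p)$ with $0<\lambda<1$, and let $J=T$ and $\delta=p$. Here $\kappa(x,x')=1-\lambda^2+m\lambda^2\,1\{x=x'\}$, so $\beta=1-\lambda^2$. The release $Z=X$ shows that $\pi_{\rm INF}(p)\le1-1/m$. Every feasible output perturbation mechanism satisfies
$$T(X;Z)\ge\Pr(X=Z)-\tfrac1m=\lambda\big(\Pr(Y=Z)-\tfrac1m\big)\ge\lambda^2\big(1-\tfrac1m\big).$$
Thus (a) holds with equality, and both sides are positive.

For $\gamma$, let $Y$ be binary with $P_Y(0)=1/4$. Obtain $X$ by flipping $Y$ with probability $p\in(0,1/2)$, so that $\gamma=p/(1-p)$. Let
$$J(X;Z):=\log\max_{x,\,z:\,P_Z(z)>0}\frac{P_{X|Z}(x|z)}{P_X(x)}.$$
Post-processing averages posteriors, so this measure satisfies the post-processing inequality. Its sublevel sets are closed, so $\pi_{\rm FD}$ is attained.

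Consider the output perturbation mechanism whose only errors have $Y=1$ and $Z=0$, with total probability $\delta$. Put $c:=P_{X|Z}(0|0)$ for this mechanism. Then $(1-p-c)/4=(c-p)\delta$, and $c\to1-p$ as $\delta\to0$. Since $P_X(0)<P_X(1)$, for small $\delta>0$ we have $c>1/2$ and the leakage equals $\log(c/P_X(0))$.

Any full data release $\hat Z$ with at most this leakage satisfies
$$E\big[(1\{X=0\}-c)\,1\{\hat Z=0\}\big]\le0,$$
whereas
$$E\big[(1\{X=0\}-c)\,1\{Y=0\}\big]=(c-p)\delta.$$
The two expectations differ by at most $c\Pr(Y\ne\hat Z)$. Hence $\Pr(Y\ne\hat Z)\ge(1-p/c)\delta$. Since $p/c\to\gamma$ as $\delta\to0$, no larger constant is valid in (b).

**Part (d).** Here $\beta,\gamma>0$. The inequality $\pi_{\rm OP}(\delta)<\pi_{\rm INF}(\delta)$ is trivial if the right side is infinite, and otherwise follows from (a).

For the other inequality, let $\delta':=\delta-\gamma(\delta-\delta_0)<\delta$. Choose $\delta_1>\delta$ so large that a constant release is feasible, which gives $\pi_{\rm FD}(\delta_1)=0$. The function $\pi_{\rm FD}$ is convex, because $J$ is convex and the distortion is linear in the mechanism. By (b),
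$$\pi_{\rm FD}(\delta)\le\frac{\delta_1-\delta}{\delta_1-\delta'}\,\pi_{\rm FD}(\delta')\le\frac{\delta_1-\delta}{\delta_1-\delta'}\,\pi_{\rm OP}(\delta)<\pi_{\rm OP}(\delta).\qquad∎$$

## Appendix F: Proofs of Section V Results

### A. Proof of Theorem 4

Here $\mathcal X=\mathcal Y$, and $\|\mu_y-\mu_x\|=\lambda\,1\{x\ne y\}$. The channel $K(\cdot|x):=\mu_x$ preserves the uniform distribution, so (3) gives $\Lambda(X,Y)\le p\lambda$. By Theorem 1, $s_J({\rm FD})\le p\lambda$. By Appendix D, also $G_T\le p\lambda$.

For the lower bound, generate $Y$ using an independent coin. With probability $\lambda$, set $Y:=X$ and release $Z:=\emptyset$. Otherwise, draw $Y$ uniformly and independently of $X$, and release $Z:=\{Y\}$. This joint law defines a full data mechanism with $Z$ independent of $X$. Its score is
$$(1-\lambda)\,\lambda\Big(1-\frac1m\Big)=p\lambda.$$
By (5) and (4), respectively, $s_J({\rm FD})\ge p\lambda$ and $G_T\ge p\lambda$. ∎

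### B. Proof of Proposition 1

Each line has $q+1$ points, each point lies on $q+1$ lines, and two distinct points lie on exactly one common line. Therefore
$$P_{X'|X}(x'|x)=\frac{1+q\,1\{x=x'\}}{(q+1)^2}.$$
For a line $y$ through $x$, the law $\mu_y$ exceeds $P_{X'|X}(\cdot|x)$ only at the other $q$ points of $y$, by $q/(q+1)^2$ at each. Hence $\tau=q^2/(q+1)^2\ge4/9$, and Lemma 1 gives $\Delta\ge2/27$.

On mean-zero functions, $P_{X'|X}$ acts as multiplication by $q/(q+1)^2\le1/q$. This operator is the composition of the conditional expectation $E[\,\cdot\,|X]:L^2(P_Y)\to L^2(P_X)$ with its adjoint. So ${\rm Var}(E[\phi(Y)|X])\le{\rm Var}(\phi(Y))/q$ for every $\phi$.

Given a full data release $Z$, let $Z'$ be as in (2) and take $\phi(y):=P_{Z|Y}(z|y)$. Since $0\le\phi\le1$, its variance is at most $P_Z(z)$. By the Cauchy–Schwarz inequality,
$$T(X;Z')=\frac12\sum_zE\big|P_{Z'|X}(z|X)-P_Z(z)\big|\le\frac12\sum_z\sqrt{\frac{P_Z(z)}q}\le\frac12\sqrt{\frac kq}.$$
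The claim follows by taking $Q=P_XP_Z$ in Definition 2. ∎
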